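# Thompson Sampling without Independence: Combinatorial Semi-Bandits and Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Chen proved that Thompson sampling (TS) has logarithmic regret in combinatorial semi-bandits with independent base arms. They left correlated arms open, judging the exact posterior too complicated to analyze or implement. We show that log-concavity of the likelihood can replace independence. In every bandit model with finitely many actions and observations, a compact convex parameter set and a log-concave likelihood, unmodified TS has $O(\log T)$ expected regret at every parameter, under a mild condition on the prior. This covers semi-bandits with an arbitrary unknown joint distribution, and also posterior sampling in episodic Markov decision processes.

For semi-bandits with Lipschitz rewards, the coefficient of $\log T$ adapts to the unknown covariances and has the optimal worst-case order. For matroid bandits it never exceeds the optimal coefficient for independent Bernoulli arms, and it can be smaller by an unbounded factor. A polynomial-time variant has the same guarantees. Finally, the condition on the prior is sharp among symmetric Dirichlet priors on the joint distribution: parameter $\alpha\ge1$ always gives logarithmic regret, while every $\alpha<1$ can give linear regret.

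## 1 Introduction

In a stochastic multi-armed bandit, a player repeatedly chooses an action and observes a random outcome. The goal is to keep the *regret* small, that is, the expected loss over $T$ rounds relative to the best fixed action. In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, an action, or *super arm*, is a set of at most $K$ out of $m$ *base arms*. The player sees the outcome of each base arm it chooses (Chen et al., 2016).

Thompson sampling draws a parameter from the posterior distribution and plays the action that is best for that draw. Wang and Chen (2018) analyzed its combinatorial form, CTS, which keeps one Beta posterior per base arm. For $B$-Lipschitz rewards, their leading regret term is
$$\sum_i (2\log K+6)\,B^2\log T/\Delta_i ,$$
where $\Delta_i$ is the smallest positive gap of a super arm containing $i$.

That theorem assumes independent base arms, which excludes, for example, network links subject to a common load. The assumption is used twice. It makes the product of Beta distributions the true posterior. It also lets the proof factor the probability that all samples in a subset of the optimal super arm are accurate together. Under dependence, the posterior is a distribution on joint laws, each observation reveals only some coordinates, and neither factorization survives. Wang and Chen removed the assumption for matroids and asked about the general case.

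In this paper we analyze the exact posterior under arbitrary dependence. The probability of any observation is a linear function of the joint law, so the likelihood is log-concave. No other property of the semi-bandit model is needed for logarithmic regret.

The argument is geometric. Shrink a set of parameters toward the true one by a factor $\delta$. The prior mass falls by at most a constant factor, while a likelihood ratio against the truth is paid only to the power $1-\delta$. Ratios of size $t$ occur with probability about $1/t$, so this saving makes the probabilities of being stuck on a wrong action summable. The same inequality bounds the posterior tails with no dimension-dependent power of $t$. Hence the $2^m-1$ parameters of the joint law do not enter the coefficient of $\log T$.

Our contributions are as follows.

(a) TS has logarithmic expected regret in every log-concave bandit, with an explicit information-theoretic bound on the coefficient (Theorem 1). The true parameter may be on the boundary or unidentifiable, and optimal actions may be tied.

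(b) In CMAB the independence assumption can be removed (Theorem 2). For pairwise uncorrelated arms, the term of order $1/\Delta_i$ is at most $(2\log K+7)B^2\log T/\Delta_i$. Under any dependence, the leading term is at most $\sum_i4KB^2\log T/\Delta_i$. The algorithm is not told which case it faces, and a polynomial-time variant satisfies the same bounds.

(c) A symmetric Dirichlet prior on the joint law gives logarithmic regret on all semi-bandits with binary outcomes if and only if its parameter is at least $1$ (Theorem 3).

(d) On matroids, not assuming independence costs nothing asymptotically, and dependence can reduce the regret (Theorem 4).

Our upper bounds concern the coefficient of $\log T$. We do not quantify the lower-order terms, which are exponential in the worst case already for independent arms (Wang and Chen, 2018; Zhang and Combes, 2021).

### 1.1 Related Work

Logarithmic expected regret for TS has mostly been proved for posteriors that factor over arms. This includes Bernoulli arms (Agrawal and Goyal, 2012; Kaufmann et al., 2012), multinomial arms (Riou and Honda, 2020), multiple plays (Komiyama et al., 2015) and CMAB (Wang and Chen, 2018; Perrault et al., 2020a). From Kaufmann et al. we take the plan of first showing that optimal actions are played polynomially often.

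The closest general result is by Gopalan et al. (2014), who allow coupled actions and general feedback. Our coefficient is a version of their optimization over the order in which actions are eliminated. They assume a finitely supported prior that charges the truth, and their bound holds with high probability. As Wang and Chen point out, it does not give an expected regret bound with a constant remainder. Gopalan and Mannor (2015) prove related high-probability bounds for Markov decision processes (MDPs). Other guarantees for posterior sampling in MDPs are Bayesian (Osband et al., 2013) or concern optimistic modifications (Agrawal and Jia, 2017).

For dependent arms and linear rewards, Kveton et al. (2015) showed that the worst-case regret has order $mK\log T/\Delta$. Degenne and Perchet (2016) improve on this given a known covariance proxy. Perrault et al. (2020a) handle correlated arms with independent Gaussian samples whose variances are inflated by such a proxy. Perrault et al. (2020b) and Zhou et al. (2024) learn the covariances, using optimistic indices that a linear oracle does not maximize. Zhou et al. list covariance adaptivity of a sampling algorithm as an open problem. Kakaria et al. (2026) bound the Bayesian regret of TS with a correlated Gaussian prior on the means.

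Several of our tools are borrowed. Shrinking toward a comparator is the device of Blum and Kalai (1999) for universal portfolios. Our condition on the prior is a weak form of the measure contraction property (Ohta, 2007). Lemma 2 is a multinomial relative of inequalities of Magureanu et al. (2014) and Kaufmann and Koolen (2021). The polynomial-time variant uses a profile likelihood, as in Bayesian empirical likelihood (Lazar, 2003) and the MINTS algorithm (K. Wang, 2026).

## 2 Model and Definitions

### 2.1 CMAB Problem Formulation

The base arms are $[m]$, the super arms form a family $\mathcal I\subseteq 2^{[m]}$, and $K=\max_{S\in\mathcal I}|S|$. The outcome vectors $X(t)\in[0,1]^m$ are i.i.d. over time with mean $\mu$. Their coordinates may be dependent in any way. In round $t$ the player chooses $S(t)\in\mathcal I$ and observes $X_i(t)$ for $i\in S(t)$. We keep the first two assumptions of Wang and Chen.

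**Assumption 1.** The expected reward of $S$ is a function $r(S,\mu)$ of $\mu_S$ alone.

**Assumption 2.** For all $S\in\mathcal I$ and $\mu,\mu'\in[0,1]^m$, we have $|r(S,\mu)-r(S,\mu')|\le B\|\mu_S-\mu'_S\|_1$.

The gap of $S$ is $\Delta_S=\max_{S'}r(S',\mu)-r(S,\mu)$, and
$$Reg(T)=\mathbb E\sum_{t=1}^T\Delta_{S(t)}.$$

As in CTS, the player replaces each outcome $X_i(t)$ by a bit $Y_i(t)$ with mean $X_i(t)$, using fresh randomness for each arm. The vectors $Y(t)$ are then i.i.d. with some law $p$ on $\{0,1\}^m$ whose mean is $\mu$. Their covariance matrix $\Sigma$ agrees with that of $X(t)$ off the diagonal. We write $q_S$ for the marginal on $S$ of a law $q$.

### 2.2 Matroid Bandit

In a matroid bandit, $\mathcal I$ is the family of bases of a loopless matroid, and $r(S,\mu)=\sum_{i\in S}\mu_i$. This is equivalent to allowing all independent sets and using the greedy oracle, which always returns a base.

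### 2.3 Log-Concave Bandit

**Definition 1.** A *log-concave bandit* has a finite action set $\mathcal I$, a compact convex set $\Xi\subset\mathbb R^d$ of models, and a linear map $\xi\mapsto\theta(\xi)$ with image $\Theta$. Under model $\xi$, action $S$ has expected reward $r(S,\theta(\xi))$ and produces a fresh observation with law $P_S^\xi$ on a finite set. We require two conditions.

- **(L1)** For each $S$ and $y$, the function $\xi\mapsto P_S^\xi(y)$ is continuous and log-concave. It may vanish.
- **(L2)** Each $r(S,\cdot)$ is continuous, and $P_S^\xi=P_S^{\xi'}$ implies $r(S,\theta(\xi))=r(S,\theta(\xi'))$.

Condition (L2) holds whenever the reward is a function of the observation. The main case is $\theta(\xi)=\xi$. Other maps are needed only for the polynomial-time algorithm.

We write $\xi^*$ for the true model, $\theta^*=\theta(\xi^*)$, $P_S=P_S^{\xi^*}$ and $\mathrm{KL}_S(\xi)=\mathrm{KL}(P_S\|P_S^\xi)$. Gaps and regret are defined at $\theta^*$. An action is called *optimal* if it is best at $\theta^*$.

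**Definition 2.** A prior $\Pi$ on $\Theta$ is *contractible* if for every $\delta\in(0,1)$ there is $c_\delta>0$ such that
$$\Pi\big((1-\delta)\theta_0+\delta E\big)\ge c_\delta\,\Pi(E)\qquad\text{for all }\theta_0\in\Theta\text{ and Borel }E\subseteq\Theta .$$

By a change of variables, this holds if $\Pi$ has a density $\varphi$ on the affine hull of $\Theta$ with $\varphi((1-\delta)\theta_0+\delta\theta)\ge c'_\delta\varphi(\theta)$ for some $c'_\delta>0$. So every density bounded between two positive constants qualifies. Dirichlet priors with all parameters at least $1$, and products of them, also qualify, because each coordinate of $(1-\delta)\theta_0+\delta\theta$ is at least $\delta$ times that of $\theta$.

## 3 Thompson Sampling with Dependent Arms

Let $N_S(t)$ be the number of plays of $S$ before round $t$, and let $\hat P_S(t)$ be the empirical law of the resulting observations. Define
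$$\ell_t(\xi)=\sum_{S:\,N_S(t)>0}N_S(t)\,\mathrm{KL}\big(\hat P_S(t)\,\|\,P_S^\xi\big),\qquad \bar\ell_t(\theta)=\min_{\xi:\ \theta(\xi)=\theta}\ell_t(\xi).$$
The likelihood of $\xi$ is proportional to $e^{-\ell_t(\xi)}$. By (L1) and compactness, both functions are convex and lower semicontinuous with values in $[0,\infty]$, and the minimum is attained.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Draw $\theta_t$ from $\pi_t(d\theta)\propto e^{-\bar\ell_t(\theta)}\,\Pi(d\theta)$.
> 2. Play any $S(t)\in\arg\max_S r(S,\theta_t)$ and record the observation.

When $\theta(\xi)=\xi$, the law $\pi_t$ is the Bayes posterior and Algorithm 1 is unmodified TS. In all our upper bounds, step 1 may use any law within total variation distance $t^{-2}$ of $\pi_t$.

For a contractible prior, $\pi_t$ is almost surely well defined. Indeed, by continuity the likelihood is positive on $(1-\delta)\xi^*+\delta\Xi$ for small $\delta$, and the image of this set has positive prior mass.

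We apply Algorithm 1 to CMAB in two ways.

**Joint Thompson sampling (JTS).** Let $\Xi=\Theta$ be the simplex of laws $q$ on $\{0,1\}^m$, with $P_S^q=q_S$ and any contractible prior. JTS draws a joint law from the exact posterior and gives its mean vector to the oracle.

**Profile Thompson sampling (PTS).** A model consists of a vector $\theta\in[0,1]^m$ and, for each $S$, a law $P_S^\xi$ on $\{0,1\}^S$ with mean $\theta_S$. The prior is uniform on $\Theta=[0,1]^m$. PTS samples only $m$ numbers. Each round takes one oracle call and further time polynomial in $m$ and $t$ (Appendix B). When all super arms are singletons, PTS is the usual Beta–Bernoulli TS.

In both cases $P_S^\xi$ is affine in $\xi$, which gives (L1). Assumptions 1 and 2 give (L2).

### 3.1 Regret Upper Bound in Log-Concave Bandits

A model $\xi$ is *confusing* for a suboptimal action $S$ if $S$ maximizes $r(\cdot,\theta(\xi))$ and $P^\xi_{S^*}=P_{S^*}$ for some optimal action $S^*$.

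A *schedule* is a finite, possibly empty, sequence $(S_j,n_j,\xi_j)_j$ in which the $S_j$ are distinct suboptimal actions, $n_j>0$, the model $\xi_j$ is confusing for $S_j$, and
$$\sum_{l\le j}n_l\,\mathrm{KL}_{S_l}(\xi_j)\le1\qquad\text{for every }j. \tag{1}$$

**Theorem 1.** *In a log-concave bandit with a contractible prior, for every $\xi^*\in\Xi$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\ \le\ \sup_{\text{schedules}}\ \sum_jn_j\Delta_{S_j}\ <\ \infty .$$
*If the optimal action $S^*$ is unique and each $P_S^\xi$ is affine in $\xi$, the supremum may be restricted to schedules in which $S^*$ also maximizes every $r(\cdot,\theta(\xi_j))$.*

For a classical bandit with Bernoulli or multinomial arms, the term $l=j$ of (1) already gives the optimal coefficients of Kaufmann et al. (2012) and Riou and Honda (2020). The theorem also applies outside CMAB.

**Corollary 1.** *Unmodified TS has expected regret $O(\log T)$ on every fixed instance of the following problems.*

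1. *Semi-bandits with binary outcomes, any joint law and any reward $R(S,X_S)$, under a Dirichlet prior on the joint law with parameters at least $1$. Assumptions 1 and 2 are not needed.*
2. *Finite-horizon tabular MDPs with binary rewards and a fixed initial state, under independent Dirichlet and Beta priors with parameters at least $1$. Here $T$ counts episodes.*
3. *Logistic and multinomial logit bandits with finitely many actions, under a positive continuous prior density on a convex body.*

*Proof.* In item 1, take $r(S,q)=\mathbb E_qR(S,X_S)$. In item 2, actions are deterministic Markov policies and observations are trajectories. The probability of a trajectory is zero or a monomial in the parameters, hence log-concave. In item 3, the logarithm of a softmax probability is concave. In each case the reward is a function of the observation. ∎

#### 3.1.1 Proof of Theorem 1

Put $Z_t=\ell_t(\xi^*)$, so that $\bar\ell_t(\theta^*)\le Z_t$. We may assume that a suboptimal action exists, and we let $\Delta_{\min}$ be the smallest positive gap. We first state the tools.

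**Fact 1.** For laws on a finite set,
$$\tfrac12\|P-Q\|_1^2\le\mathrm{KL}(P\|Q)\le\sum_y\frac{(P(y)-Q(y))^2}{Q(y)}.$$
Moreover, $\mathrm{KL}$ is jointly lower semicontinuous.

**Lemma 1.** *Suppose that $\bar\ell_t(\theta_0)<\infty$ and that $\bar\ell_t\ge\bar\ell_t(\theta_0)+x$ on a Borel set $E\subseteq\Theta$, where $x\in\mathbb R$. Then*
$$\pi_t\big((1-\delta)\theta_0+\delta E\big)\ \ge\ c_\delta\,e^{(1-\delta)x}\,\pi_t(E).$$

*Proof.* Let $h(\theta)=(1-\delta)\theta_0+\delta\theta$. For $\theta\in E$, convexity gives
$$\bar\ell_t(h(\theta))\le(1-\delta)\bar\ell_t(\theta_0)+\delta\bar\ell_t(\theta)\le\bar\ell_t(\theta)-(1-\delta)x .$$
By Definition 2, $\Pi$ dominates $c_\delta$ times its image under $h$. Therefore
$$\int_{h(E)}e^{-\bar\ell_t}\,d\Pi\ \ge\ c_\delta\int_Ee^{-\bar\ell_t\circ h}\,d\Pi\ \ge\ c_\delta e^{(1-\delta)x}\int_Ee^{-\bar\ell_t}\,d\Pi .\qquad∎$$

We use two special cases. Taking $E=\Theta$ and $x=-\bar\ell_t(\theta_0)$ gives
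$$\pi_t\big((1-\delta)\theta_0+\delta\Theta\big)\ge c_\delta\,e^{-(1-\delta)\bar\ell_t(\theta_0)}. \tag{2}$$
Taking $\theta_0=\theta^*$ gives
$$\pi_t\big(\bar\ell_t\ge Z_t+x\big)\le c_\delta^{-1}e^{-(1-\delta)x}. \tag{3}$$

**Lemma 2.** *For each $\eta\in(0,1)$ there is $C_\eta$, depending on the instance, such that under any policy and for all $t\ge1$ and $x\ge0$,*
$$\Pr\Big[\max_{s\le t}Z_s\ge x\Big]\le C_\eta(\log 2t)^{|\mathcal I|}\,e^{-(1-\eta)x}.$$

The proof is in Appendix A. With $\eta=1/2$, the lemma shows that $\sum_t\Pr[Z_t>3\log t]<\infty$. With $t=2^k$ and $x=\sqrt k$, it shows by Borel–Cantelli that
$$Z_t=o(\log t)\quad\text{almost surely.} \tag{4}$$

**The first step: optimal actions are played often.** Let $N_*(t)$ count the plays of optimal actions before round $t$.

**Lemma 3.** *There is $b>0$ such that $\sum_t\Pr[N_*(t)\le t^b]<\infty$.*

*Proof.* By continuity, choose $\delta\in(0,1)$ so that at every point of $(1-\delta)\theta^*+\delta\Theta$, all maximizing actions are optimal. Let
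$$\mathcal B(t)=\Big\{\max_{s\le t}Z_s\ge(1+\delta)\log t\Big\}.$$
Since $(1-\delta/4)(1+\delta)\ge1+\delta/2$, Lemma 2 with $\eta=\delta/4$ gives $\sum_t\Pr[\mathcal B(t)]<\infty$.

Let $u_s$ be the conditional probability, given the past, that $S(s)$ is optimal. Outside $\mathcal B(t)$, inequality (2) gives $u_s\ge c_\delta t^{\delta^2-1}-s^{-2}$ for all $s<t$. Hence $\sum_{s<t}u_s\ge c_\delta t^{\delta^2}/2-2$ for $t\ge2$.

The process $\exp\big(\frac12\sum_{s<t}u_s-N_*(t)\big)$ is a supermartingale, because $1-u+u/e\le e^{-u/2}$. Markov's inequality gives
$$\Pr[N_*(t)\le t^b,\ \neg\mathcal B(t)]\le\exp\big(t^b+1-c_\delta t^{\delta^2}/4\big).$$
This is summable for $b=\delta^2/2$. ∎

**The second step: a logarithmic bound with an integrable remainder.** Let $\xi(t)$ be a model with $\theta(\xi(t))=\theta_t$ and $\ell_t(\xi(t))=\bar\ell_t(\theta_t)$.

By compactness and (L2), there is $\gamma>0$ such that for all $S$ and $\xi$,
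$$\|P_S^\xi-P_S\|_1\le\gamma\quad\Longrightarrow\quad|r(S,\theta(\xi))-r(S,\theta^*)|<\Delta_{\min}/2. \tag{5}$$
A confusing model raises the reward of $S$ by at least $\Delta_S$, so it has $\mathrm{KL}_S(\xi)\ge\gamma^2/2$. Thus $n_j\le2/\gamma^2$ in every schedule, and the supremum in the theorem is finite.

**Lemma 4.** *Let $M=36/\gamma^2$. There is an integrable random variable $V$ such that $N_S(T+1)\le M\log T+V$ for all $T$ and all suboptimal $S$.*

*Proof.* Define
$$\mathcal G(t)=\{Z_t\le3\log t,\ \ \bar\ell_t(\theta_t)\le Z_t+3\log t,\ \ N_*(t)>t^b\}.$$
Let $V_0$ be the number of rounds in which $\mathcal G(t)$ fails. It is integrable by Lemma 2, by (3) with $\delta=1/2$, and by Lemma 3.

On $\mathcal G(t)$, Fact 1 and the triangle inequality give, for every action $S$,
$$\|P_S^{\xi(t)}-P_S\|_1\le\sqrt{\frac{12\log t}{N_S(t)}}+\sqrt{\frac{6\log t}{N_S(t)}}\le6\sqrt{\frac{\log t}{N_S(t)}}.$$
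So (5) applies to every action with $N_S(t)\ge M\log t$.

For $t$ beyond some deterministic $t_0$ we have $t^b/|\mathcal I|\ge M\log t$. Then on $\mathcal G(t)$, (5) applies to some optimal action, and a suboptimal action with $N_S(t)\ge M\log t$ cannot be played. Take $V=V_0+t_0+1$. ∎

**The third step: the coefficient.** Given $\eta>0$, apply (3) with $x=(1+\eta)\log t$ and with $\delta$ so small that $(1-\delta)(1+\eta)>1$. Borel–Cantelli and (4) give
$$\limsup_{t\to\infty}\ \ell_t(\xi(t))/\log t\le1\quad\text{almost surely.} \tag{6}$$

Fix a sample path with the following properties, all of which hold almost surely:

- (4) and (6) hold, and $V<\infty$;
- $N_*(t)>t^b$ for all large $t$;
- $\hat P_S(t)\to P_S$ for every action played infinitely often.

Take a sequence of horizons $T$ along which $\sum_{t\le T}\Delta_{S(t)}/\log T$ tends to its upper limit. By Lemma 4, we may pass to a subsequence on which $N_S(T+1)/\log T$ converges for each suboptimal $S$.

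List the suboptimal actions with a positive limit as $S_1,\dots,S_k$, in the order of their last plays $\tau_1<\dots<\tau_k\le T$. After passing to a further subsequence, this order does not depend on $T$. Call the limits $n_1,\dots,n_k$. Each $\tau_j$ tends to infinity. We may also assume that $\xi(\tau_j)$ converges to some $\xi_j$, and that the most played optimal action at time $\tau_j$ is a fixed $S_j^*$.

By continuity, $S_j$ maximizes $r(\cdot,\theta(\xi_j))$. The action $S_j^*$ has been played at least $\tau_j^b/|\mathcal I|$ times, so (6) gives
$$\mathrm{KL}\big(\hat P_{S_j^*}(\tau_j)\,\big\|\,P_{S_j^*}^{\xi(\tau_j)}\big)\to0 .$$
Hence $P_{S_j^*}^{\xi_j}=P_{S_j^*}$, and $\xi_j$ is confusing for $S_j$.

For $l\le j$ we have $N_{S_l}(\tau_j)\ge N_{S_l}(T+1)-1$. Lower semicontinuity and (6) now give
$$\sum_{l\le j}n_l\,\mathrm{KL}_{S_l}(\xi_j)\le\liminf\frac{\ell_{\tau_j}(\xi(\tau_j))}{\log T}\le1 .$$
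So $(S_j,n_j,\xi_j)_j$ is a schedule, and the upper limit on this path equals $\sum_jn_j\Delta_{S_j}$.

By Lemma 4, the variables $\sum_{t\le T}\Delta_{S(t)}/\log T$ for $T\ge3$ are dominated by one integrable variable. The reverse Fatou lemma proves the first claim.

**The fourth step: the restricted supremum.** Suppose that $S^*$ is the unique optimal action. We show that the constraints of Graves and Lai (1997) hold along almost every path.

**Lemma 5.** *Almost surely, the following holds for all $\xi$ at once. If $\mathrm{KL}_{S^*}(\xi)=0$, every $\mathrm{KL}_S(\xi)$ is finite, and $S^*$ does not maximize $r(\cdot,\theta(\xi))$, then*
$$\liminf_{t\to\infty}\frac{I_t(\xi)}{\log t}\ge1,\qquad\text{where }I_t(\xi)=\sum_SN_S(t)\,\mathrm{KL}_S(\xi).$$

*Proof.* By Lemma 4, $\mathbb E\sum_{s\le t}(1-u_s)=O(\log t)$. Markov's inequality at $t=2^k$ and Borel–Cantelli give $\sum_{s\le t}(1-u_s)=O(\log^3t)$ almost surely. Fix a path with this property and those listed in the third step.

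For suboptimal $S$ we have $N_S(s)\|\hat P_S(s)-P_S\|_1=o(\log s)$. Together with (4), this gives
$$\ell_s(\xi)=Z_s+\sum_{S\ne S^*}N_S(s)\,\mathbb E_{\hat P_S(s)}\log\frac{P_S}{P_S^\xi}=I_s(\xi)+o(\log s).$$

Choose $\delta$ so that $S^*$ is nowhere a maximizer on $(1-\delta)\theta(\xi)+\delta\Theta$. Since $I_s(\xi)$ is nondecreasing in $s$, inequality (2) gives
$$1-u_s\ge t^{-o(1)}e^{-I_t(\xi)}-s^{-2}\qquad\text{for }t/2\le s\le t.$$
Summing over $s$ yields $t^{1-o(1)}e^{-I_t(\xi)}=O(\log^3t)$, which proves the lemma. ∎

Now assume that the laws $P_S^\xi$ are affine in $\xi$. Suppose that $S^*$ is not a maximizer at one of the limits $\xi_j$ from the third step. By continuity, it is not a maximizer at $\xi'=(1-\lambda)\xi^*+\lambda\xi_j$ for some $\lambda\in(0,1)$.

We have $P_S^{\xi'}\ge(1-\lambda)P_S$, so every $\mathrm{KL}_S(\xi')$ is finite. Convexity gives $\mathrm{KL}_S(\xi')\le\lambda\,\mathrm{KL}_S(\xi_j)$, and in particular $\mathrm{KL}_{S^*}(\xi')=0$.

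Pass to a subsequence on which $N_S(\tau_j)/\log\tau_j\to n'_S$ for every suboptimal $S$. As before, (6) gives $\sum_{S:\,n'_S>0}n'_S\,\mathrm{KL}_S(\xi_j)\le1$. Hence $I_{\tau_j}(\xi')/\log\tau_j$ has a limit of at most $\lambda$, contradicting Lemma 5. This completes the proof of Theorem 1. ∎

### 3.2 Regret Upper Bound in CMAB

Let $W$ be the set of base arms that lie in some suboptimal super arm but not in every optimal one. For $i\in W$, let $\Delta_i=\min\{\Delta_S: i\in S,\ \Delta_S>0\}$.

Let $v_1,\dots,v_m\ge0$ be any numbers such that
$$\mathrm{Var}\Big(\sum_{i\in S}w_iY_i\Big)\le\sum_{i\in S}v_iw_i^2\qquad\text{for all }S\in\mathcal I\text{ and all real }w. \tag{7}$$
One may take $v_i=\max_{S\ni i}\sum_{j\in S}|\Sigma_{ij}|$, or $v_i=\max_S\lambda_{\max}(\Sigma_{S,S})$. The algorithms do not use these numbers.

**Theorem 2.** *Under Assumptions 1 and 2, for every joint distribution of the outcomes, both JTS and PTS satisfy*
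$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\sum_{i\in W}\left[\frac{8B^2v_i\,(2+\log4K)}{\Delta_i}+8B\Big(1+\log^+\frac{4K^2B}{\Delta_i}\Big)\right] \tag{8}$$
*and*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\sum_{i\in W}\frac{4KB^2}{\Delta_i}. \tag{9}$$

If the arms are pairwise uncorrelated, we may take $v_i=1/4$. The first term of (8) is then at most $(2\log K+7)B^2/\Delta_i$, which is essentially the bound that Wang and Chen obtain under mutual independence. The second term grows only logarithmically as $\Delta_i\to0$.

Bound (9) has the order of the lower bound of Kveton et al. (2015) for dependent arms. Neither bound requires monotone rewards.

#### 3.2.1 Proof of Theorem 2

**Lemma 6.** *If $\mathbb E_Pf=0$ and $f\le1/2$ everywhere, then $\mathrm{KL}(P\|Q)\ge\mathbb E_Qf-\mathbb E_Pf^2$.*

*Proof.* Assume the divergence is finite, and let $g=1-f$. Since $\log z\ge1-1/z$,
$$\mathrm{KL}(P\|Q)-\mathbb E_P\log g=\mathbb E_P\log\frac{P}{Qg}\ge1-\mathbb E_Qg=\mathbb E_Qf .$$
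Finally, $\log(1-f)\ge-f-f^2$ for $f\le1/2$. ∎

By Theorem 1, it suffices to bound the cost of a schedule. Fix one, and put
$$n_i^j=\sum_{l\le j:\ i\in S_l}n_l .$$
We use the regret allocation method of Wang and Chen (2018). Suppose that $g_i\ge0$ are nonincreasing functions with $\Delta_{S_j}\le\sum_{i\in S_j\cap W}g_i(n_i^j)$ for every $j$. Then
$$\sum_jn_j\Delta_{S_j}\le\sum_{i\in W}\int_0^\infty g_i(n)\,dn. \tag{10}$$

Fix $j$. Write $\Delta=\Delta_{S_j}$ and $x=\Delta/B$, and let $\nu$ be the mean vector under $\xi_j$. Let $J=\{i\in S_j:\nu_i\ne\mu_i\}$ and $d_i=|\nu_i-\mu_i|$.

Because $\xi_j$ is confusing, $\nu=\mu$ on some optimal super arm, and $r(S_j,\nu)\ge r(S_j,\mu)+\Delta$. Therefore
$$J\subseteq W,\qquad\sum_{i\in J}d_i\ge x,\qquad\Delta\le BK .$$

**The first bound.** Define
$$U=\sum_{i\in J}\frac{v_i+x}{n_i^j},\qquad z=\frac{x}{2U},\qquad f_l=\sum_{i\in J\cap S_l}\frac{z\,\mathrm{sign}(\nu_i-\mu_i)}{n_i^j}\,(Y_i-\mu_i).$$
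Then $|f_l|\le zU/x=1/2$. Apply Lemma 6 with $f_l$ to the $l$-th term of (1), and use (7):
$$1\ \ge\ \sum_{i\in J}n_i^j\left(\frac{zd_i}{n_i^j}-\frac{z^2v_i}{(n_i^j)^2}\right)\ \ge\ zx-z^2U\ =\ \frac{x^2}{4U}.$$
With $a_i=4B^2v_i$, this says that
$$\Delta\le\sum_{i\in J}\left(\frac{a_i}{\Delta\,n_i^j}+\frac{4B}{n_i^j}\right).$$

The right side has at most $2K$ terms. Cap each term at $\Delta$ and discard those below $\Delta/(4K)$. What remains is at least $\Delta/2$. Since $\min\{\Delta,a_i/(\Delta n)\}\le\sqrt{a_i/n}$ and $\Delta_i\le\Delta\le BK$, we may take
$$g_i(n)=2\min\Big\{\sqrt{\frac{a_i}{n}},\frac{a_i}{\Delta_in}\Big\}\,\mathbb I\Big[n\le\frac{4Ka_i}{\Delta_i^2}\Big]+2\min\Big\{BK,\frac{4B}{n}\Big\}\,\mathbb I\Big[n\le\frac{16KB}{\Delta_i}\Big].$$
The first part integrates to $2a_i(2+\log4K)/\Delta_i$. The second integrates to at most $8B(1+\log^+(4K^2B/\Delta_i))$. Now (10) gives (8).

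**The second bound.** Let $\mathrm{kl}$ denote the Bernoulli divergence. Applying data processing to (1) gives
$$n_i^j\,\mathrm{kl}(\mu_i,\nu_i)\le1\qquad\text{for each }i\in S_j. \tag{11}$$
By Fact 1, it follows that $\Delta\le\sum_{i\in J}B/\sqrt{2n_i^j}$. Discarding the terms below $\Delta/(2K)$ shows that we may take
$$g_i(n)=B\sqrt{2/n}\;\mathbb I\big[n\le2K^2B^2/\Delta_i^2\big].$$
Its integral is $4KB^2/\Delta_i$, which gives (9). ∎

**Remark.** If the rewards are nondecreasing in the means, we may restrict $J$ to the arms with $\nu_i>\mu_i$. Then (7) is needed only for $w\ge0$, so we may take $v_i=\max_{S\ni i}\sum_{j\in S}\max\{\Sigma_{ij},0\}$.

### 3.3 The Condition on the Prior

Two natural priors on the joint law fall outside Corollary 1. One is the Jeffreys prior, the symmetric Dirichlet law with $\alpha=1/2$. The other has $\alpha=2^{1-m}$, which gives every mean the uniform prior used by CTS. We show that both can fail.

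**Theorem 3.** *Let $0<\alpha<1$ and $(1-\alpha)m>3$. Consider exact TS with the symmetric Dirichlet$(\alpha)$ prior on the joint law, with ties broken uniformly at random. There is a semi-bandit with $m$ i.i.d. Bernoulli arms on which its regret is $\Omega(T)$.*

With item 1 of Corollary 1, this shows that $\alpha=1$ is the exact threshold. The Jeffreys prior fails with seven arms, and the prior with uniform marginals fails with four. As in that corollary, TS here computes expected rewards under the sampled joint law.

#### 3.3.1 Proof of Theorem 3

**Problem 1.** The arms are independent Bernoulli variables with mean $2/3$. The super arms are $[m]$ and the $m$ sets of size $m-1$. The reward of $[m]$ is $\max_iX_i$. Each smaller set has the constant reward $1-2\cdot3^{-m}$.

The set $[m]$ is optimal, with gap $3^{-m}$. The posterior, however, comes to believe that no arm ever succeeds alone. This is reminiscent of the inconsistency examples of Diaconis and Freedman (1986), although our model is finite-dimensional.

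TS can play $[m]$ only if its sample lies in
$$E=\{q:\ q(\mathbf 0)\le2\cdot3^{-m}\}.$$
Otherwise it plays a uniformly random smaller set. Consider the reference policy that always plays a uniformly random smaller set. The probability that TS never samples from $E$ equals $\mathbb E\prod_t(1-\pi_t(E))$, computed under the reference policy. Each factor is positive. So it suffices to show that $\sum_t\pi_t(E)<\infty$ almost surely under that policy.

Almost surely, (4) holds and each smaller set has $N_S(t)\ge t/(2m)$ for large $t$. Fix such a path and take $t$ large. Put $n=2^m$. Below, $c$ and $C$ are positive constants that do not depend on $t$.

The true law is $p(y)=2^{|y|}3^{-m}$. Let $\chi(y)=(-1)^{|y|}$. A signed measure has zero marginal on every set of size $m-1$ exactly when it is a multiple of $\chi$. Thus the data cannot distinguish laws on the line $p+s\chi$. One such law is
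$$p^\circ=p+2\cdot3^{-m}\chi .$$
It vanishes at the $m$ unit vectors and is positive elsewhere.

**The denominator.** Let $H$ be the set of laws within distance $t^{-1/2}$ of $p^\circ$. Each of the $m$ vanishing coordinates contributes a factor of order $t^{-\alpha/2}$ to $\Pi(H)$. Each of the other $n-1-m$ free coordinates contributes a factor of order $t^{-1/2}$.

For $q\in H$, the observed marginals $q_S$ are bounded below and lie within $Ct^{-1/2}$ of $p_S$. Fact 1 then gives $\ell_t(q)\le C(Z_t+1)=o(\log t)$. Hence
$$\int e^{-\ell_t}\,d\Pi\ \ge\ t^{-(\alpha m+n-1-m)/2-o(1)} .$$

**The numerator.** Let $d(q)$ be the distance from $q$ to the line, and let $\rho=t^{-1/2}\log t$. Fact 1 and the triangle inequality give
$$\ell_t(q)+Z_t\ge\tfrac14\sum_SN_S(t)\|q_S-p_S\|_1^2\ge c\,t\,d(q)^2 .$$
So the region $d(q)>\rho$ contributes at most $e^{-c\log^2t+Z_t}$.

Now let $q\in E$ with $d(q)\le\rho$. The nearest point of the line has $|s|\le3^{-m}+\rho$, so every coordinate of $q$ other than $q(\mathbf 0)$ is at least $3^{-m}-2\rho$. The prior density at $q$ is therefore at most $Cq(\mathbf 0)^{\alpha-1}$, which is integrable in $q(\mathbf 0)$. Given $q(\mathbf 0)$, each of the other $n-2$ free coordinates is confined to an interval of length $4\rho$. Since $\ell_t\ge0$, we obtain
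$$\int_Ee^{-\ell_t}\,d\Pi\ \le\ t^{-(n-2)/2+o(1)} .$$

**The ratio.** Dividing gives
$$\pi_t(E)\le t^{-((1-\alpha)m-1)/2+o(1)} .$$
This is summable because $(1-\alpha)m>3$. So with positive probability TS never plays $[m]$, and its regret is linear. ∎

## 4 Matroid Bandit Case

### 4.1 Regret Upper Bound

Suppose that the optimal base $S^*$ is unique. For $i\notin S^*$, define
$$\mu_i^+=\min\{\mu_j:\ j\in S^*,\ S^*-j+i\in\mathcal I\}.$$
Uniqueness gives $\mu_i^+>\mu_i$.

**Theorem 4.** *In a matroid bandit with a unique optimal base, for every joint distribution of the outcomes, both JTS and PTS satisfy*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\sum_{i\notin S^*}\frac{\mu_i^+-\mu_i}{\mathrm{kl}(\mu_i,\mu_i^+)} .$$

For independent Bernoulli arms with means in $(0,1)$, this sum is a lower bound on $\liminf Reg(T)/\log T$ for every policy with subpolynomial regret on all such instances (Talebi and Proutière, 2016). So JTS and PTS are asymptotically optimal there, even against policies that know the arms are independent.

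**Fact 2 (Brualdi, 1969).** For any bases $S$ and $S^*$, there is a bijection $\sigma:S\setminus S^*\to S^*\setminus S$ such that $S^*-\sigma(i)+i$ is a base for every $i\in S\setminus S^*$.

*Proof of Theorem 4.* Use the restricted supremum in Theorem 1. Fix such a schedule, and let $\nu$ be the mean vector under $\xi_j$. Then $\nu=\mu$ on $S^*$, and both $S_j$ and $S^*$ are best bases for $\nu$.

Since $S^*$ is best for $\nu$, Fact 2 gives $\nu_i\le\mu_i^+\le\mu_{\sigma(i)}$ for each $i\in S_j\setminus S^*$. The two bases have equal $\nu$-weight, so all these inequalities are equalities. In particular,
$$\Delta_{S_j}=\sum_{i\in S_j\setminus S^*}(\mu_i^+-\mu_i).$$

For $i\notin S^*$, apply (11) at the last index $j$ with $i\in S_j$, if there is one. This gives $\sum_{j:\,i\in S_j}n_j\le1/\mathrm{kl}(\mu_i,\mu_i^+)$. Multiplying by $\mu_i^+-\mu_i$ and summing over $i$ proves the theorem. ∎

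### 4.2 Dependence Can Reduce the Regret

Wang and Chen test CTS on outcomes obtained by thresholding one common uniform variable. JTS and PTS can exploit this kind of dependence.

Take three arms, with all pairs as super arms. Let $U$ be uniform on $[0,1]$ and let $0<\Delta\le1/4$. Set
$$X_1=X_2=\mathbb I[U\le\tfrac12+\Delta],\qquad X_3=\mathbb I[U\le\tfrac12].$$
Every confusing model has means $\nu_3\ge\nu_1=\nu_2=\frac12+\Delta$. For $i\in\{1,2\}$, Lemma 6 with $f=(Y_3-Y_i+\Delta)/4$ gives
$$\mathrm{KL}_{\{i,3\}}(\xi)\ge\frac{\Delta}{4}-\frac{\Delta}{16}=\frac{3\Delta}{16}.$$

By Theorem 1, $\limsup Reg(T)/\log T\le16/3$ for every such $\Delta$. With independent arms of the same means, the optimal coefficient grows like $1/(2\Delta)$ as $\Delta\to0$.

## 5 Conclusion and Future Work

A log-concave likelihood and a contractible prior suffice for Thompson sampling to have logarithmic expected regret in finite bandit models. For combinatorial semi-bandits, this removes the independence assumption from the analysis of the exact posterior and yields a polynomial-time algorithm that adapts to unknown dependence.

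Three questions remain. First, our lower-order terms are not explicit, and we do not know whether some prior makes them polynomial. Second, we do not know whether the factor $\log K$ in the first term of (8) is needed. Third, Theorem 3 uses a reward that depends on the sampled joint law, and we have not determined whether priors with $\alpha<1$ can also fail for linear rewards.

## Appendix A. Proof of Lemma 2

Restrict the observations of each action $S$ to the support of $P_S$. Let $p_0>0$ be the smallest remaining probability over all actions. Put $\beta=\eta p_0/8$, and let $|\cdot|$ be the Euclidean norm.

Fix $S$ and write $P=P_S$. For each integer $k$ with $0\le k\le\log_2t+1$, choose a $\beta2^{-k}$-net of the set of laws $P'$ with $2^{-k}<|P'-P|\le2^{1-k}$. A volume bound shows that each net has size bounded independently of $k$ and $t$.

Let $\mathcal Q_S$ consist of $P$ and of all laws $(1-\beta)P'+\beta P$ with $P'$ in one of these nets. Then $|\mathcal Q_S|\le C\log2t$, where $C$ does not depend on $t$.

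We claim that for every law $\hat P$ on the support of $P$ and every $N\le t$, some $Q\in\mathcal Q_S$ satisfies
$$N\,\mathrm{KL}(\hat P\|Q)\le\eta\,N\,\mathrm{KL}(\hat P\|P)+1/p_0. \tag{12}$$

If $|\hat P-P|\le1/t$, take $Q=P$ and use Fact 1.

Otherwise, choose a net point $P'$ with $|P'-\hat P|\le\beta|\hat P-P|$, and let $Q=(1-\beta)P'+\beta P$. Then $Q\ge\beta p_0$ and $|\hat P-Q|\le2\beta|\hat P-P|$. By Fact 1,
$$\mathrm{KL}(\hat P\|Q)\le\frac{4\beta}{p_0}|\hat P-P|^2\le\frac{8\beta}{p_0}\mathrm{KL}(\hat P\|P)=\eta\,\mathrm{KL}(\hat P\|P).$$
This proves (12).

For a tuple $Q=(Q_S)_S\in\prod_S\mathcal Q_S$, let $y_u$ be the observation in round $u$ and define
$$M_s^Q=\prod_{u<s}\frac{Q_{S(u)}(y_u)}{P_{S(u)}(y_u)}.$$
Under any policy, this is a nonnegative martingale with mean $1$. Moreover,
$$\log M_s^Q=Z_s-\sum_SN_S(s)\,\mathrm{KL}(\hat P_S(s)\|Q_S).$$

If $Z_s\ge x$ for some $s\le t$, then (12) provides a tuple with $\log M_s^Q\ge(1-\eta)x-|\mathcal I|/p_0$. Ville's maximal inequality and a union bound over the tuples give
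$$\Pr\Big[\max_{s\le t}Z_s\ge x\Big]\le(C\log2t)^{|\mathcal I|}\,e^{|\mathcal I|/p_0}\,e^{-(1-\eta)x}.\qquad∎$$

## Appendix B. Implementation of PTS

We count arithmetic operations on real numbers, as is usual for sampling algorithms. For PTS,
$$\bar\ell_t(\theta)=\sum_{S:\,N_S(t)>0}N_S(t)\,\min\big\{\mathrm{KL}(\hat P_S(t)\|q):\ q\text{ is a law on }\{0,1\}^S\text{ with mean }\theta_S\big\}.$$
This sum has fewer than $t$ terms.

Fix a nonempty $S$ that has been played, write $\hat P=\hat P_S(t)$, and let $O$ be the set of patterns observed under $S$. The corresponding minimum is the value of the convex program
$$\min_{q\in\mathbb R_{\ge0}^{O}}\ \sum_{y\in O}\hat P(y)\log\frac{\hat P(y)}{q_y}\quad\text{subject to}\quad\sum_{y\in O}q_yy_i\le\theta_i,\quad\sum_{y\in O}q_y(1-y_i)\le1-\theta_i\quad(i\in S).$$

To see this, note first that any law with mean $\theta_S$ restricts to a feasible vector. Conversely, a feasible vector has leftover mass $q_{\mathrm{rest}}=1-\sum_{y\in O}q_y\ge0$, and each leftover mean $\theta_i-\sum_{y\in O}q_yy_i$ lies in $[0,q_{\mathrm{rest}}]$. Adding $q_{\mathrm{rest}}$ times a suitable product law gives a law with mean $\theta_S$ and no larger divergence.

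The program has fewer than $t$ variables and at most $2K$ constraints besides nonnegativity. So $\bar\ell_t$ can be evaluated to any required accuracy in polynomial time. Using product laws also shows that $\bar\ell_t\le tK\log4$ on $[1/4,3/4]^m$.

We use the following consequence of the log-concave sampling algorithms of Lovász and Vempala (2006). Suppose that $F:[0,1]^m\to[0,\infty]$ is convex, is given by an evaluation oracle, and is at most $L$ on $[1/4,3/4]^m$. Then the density proportional to $e^{-F}$ can be sampled within total variation distance $\varepsilon$ in time polynomial in $m$, $L$ and $1/\varepsilon$.

Taking $F=\bar\ell_t$ and $\varepsilon=t^{-2}$ implements step 1 of Algorithm 1 within the accuracy allowed in our proofs. Step 2 is one call to the offline oracle.
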